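# How Far Tiering with Convex Scores Is a Flow Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the assignment of pages to $k$ tiers when each query pays the largest value of a convex score over the tiers of its pages, and capacity is priced rather than constrained. Leung, Quadrianto, Smola and Tsioutsiouliklis stated that the continuous version of this problem has an integral optimum. We show that this fails for $k\ge3$ and determine what can replace it. One minimum cut in a different network solves the problem for $k\le3$, whereas for $k\ge4$ it is NP-hard. For nonnegative scores and every fixed $k$, the same cut gives the approximation ratio $\alpha_k=2-2/\chi_k$, where $\chi_k$ is the fractional chromatic number of the shift graph on $k+1$ points. Thus $\alpha_4=\alpha_5=6/5$ and $\alpha_k\to3/2$. No linear programming relaxation of polynomial size has a smaller ratio. No polynomial-time algorithm has one either, unless Vertex Cover can be approximated within a constant below 2.

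## 1 Introduction

Many large assignment problems are tractable because they are flow problems in disguise. Leung et al. [1] showed this for the placement of web pages in a hierarchy of caches. Each query pays for its slowest page, and once capacities are replaced by Lagrange multipliers, the continuous relaxation has an integral optimum. Their Lemma 10 extends this claim to convex piecewise linear scores, which can penalize a page for lying on either side of a preferred range of tiers.

We determine how far this extension can be taken.

- It is false as stated. Two pages and three tiers give a counterexample. The results of [1] on monotone penalties are not affected.
- One minimum cut, followed by a suitable rounding, achieves the ratio $2-2/\chi$ for fixed $k$ and nonnegative scores. Here $\chi\ge2$ is given by the fractional chromatic number of a graph on the sublevel sets of the scores.
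- Under a closure condition on the admissible sublevel sets, a smaller ratio is impossible for polynomial-size linear programs. For polynomial-time algorithms it would beat the factor 2 for Vertex Cover.

Several ingredients come from earlier work. Our relaxation doubles the variables, as in the half-integral relaxations of [2, 3, 4]. Rounding a vertex cover with the help of a coloring is due to Hochbaum [5]. Singh [6] showed that the vertex cover relaxation of a graph $G$ has gap $2-2/\chi_f(G)$. For tiering these tools give the ratio $2-2/k$, which is the right answer for scores that are merely unimodal (Appendix A.2). Our main step is a rounding rule that uses convexity to ignore all conflicts except those between *abutting* ranges of tiers. This lowers the ratio from $4/3$ to $1$ for three tiers, from $3/2$ to $6/5$ for four, and from $2$ to $3/2$ in the limit.

The lower bounds use a partition argument from Zhu's proof of the fractional Hedetniemi conjecture [7]. The constants turn out to be determined by the directed cut constants of Ai et al. [8]. General theorems on valued constraint satisfaction [9, 10] identify optimal relaxations for finite sets of cost functions, but they do not evaluate the ratio or provide a flow algorithm.

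All proofs are in Appendix B.

## 2 Tiering with Convex Scores

### 2.1 The Problem

Let $D$ be a set of pages and $[k]=\{1,\dots,k\}$ the set of tiers, with $k\ge2$. Let $\mathcal S$ be a family of nonempty subsets of $D$, called queries, with repetitions allowed. Each query has a *score* $g_S:[1,k]\to\mathbb R$ that is convex, rational at the integers, and linear between consecutive integers. We seek

$$\mathrm{OPT}=\min_{z\in[k]^D}F(z),\qquad F(z)=\sum_{S\in\mathcal S}\max_{d\in S}g_S(z_d).\tag{1}$$

Up to additive constants, these scores are exactly the functions

$$\eta_Sz+\sum_t\big[\lambda_{St}(t-z)_++\gamma_{St}(z-t)_+\big],\qquad \lambda_{St},\gamma_{St}\ge0,$$

of [1, Lemma 10], where $x_+=\max(x,0)$. The capacity price $f_\lambda(z_d)$ of [1] is the score of a one-page query, so (1) includes it.

We assume throughout that scores are nonnegative. For exact optimization this is no restriction.

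### 2.2 Loss of Integrality

The *continuous relaxation* minimizes $F$ over $[1,k]^D$. Lemma 10 of [1] asserts that it has an integral minimizer.

**Lemma 1** *For every $k\ge3$ the instance*

$$F(z_1,z_2)=\max_{d\in\{1,2\}}\big[2(2-z_d)_++(z_d-2)_+\big]+(z_1-1)_++(3-z_2)_+$$

*has $\mathrm{OPT}=2$ and $F(\frac32,3)=\frac32$. For $k=3$ the ratio $4/3$ is the worst possible for the continuous relaxation.*

Multiplying these scores by a large constant gives a counterexample for any prescribed $f_\lambda$.

The proof sketch in [1] appeals to total unimodularity of the thermometer code $x_{dt}=\mathbf 1[z_d>t]$. A score that first falls and then rises, however, needs a variable $y$ with both $y\ge1-x_{ds}$ and $y\ge x_{dt}$. Such systems need not be totally unimodular.

### 2.3 Windows

A *window* is a nonempty proper interval of tiers $(s,t]=\{s+1,\dots,t\}\subsetneq[k]$. The sublevel set

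$$W_S(\tau)=\{j\in[k]:g_S(j)\le\tau\}$$

is empty, a window, or all of $[k]$. For a family $\mathcal W$ of windows, let $\mathrm{Tier}(\mathcal W)$ be problem (1) restricted to scores whose sublevel windows all belong to $\mathcal W$.

The *window graph* $H(\mathcal W)$ has vertex set $\mathcal W$ and joins windows that abut, that is, $(s,t]$ and $(t,u]$. For the family of all windows this is the shift graph on $\{0,\dots,k\}$, less one isolated vertex.

The fractional chromatic number $\chi_f$ of a graph is the least number for which some random independent set contains each vertex with probability at least $1/\chi_f$. By duality, $1/\chi_f$ is also the minimum, over probability distributions on the vertices, of the largest mass of an independent set. Put

$$\chi=\max\{2,\chi_f(H(\mathcal W))\},\qquad \alpha(\mathcal W)=2-2/\chi .$$

We call $\mathcal W$ *closed* if widening any member by one tier on each side, within $[k]$, gives a member or $[k]$. In that case $\mathrm{Tier}(\mathcal W)$ admits, for each $W=(s,t]\in\mathcal W$, the score

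$$\operatorname{dist}(z,W)=(s+1-z)_++(z-t)_+ .$$

We use the general model of linear programs from [11]. Fix an instance, and let $F_\nu$ be its objective after the scores are multiplied by query weights $\nu\ge0$. An *LP relaxation* consists of a polyhedron, a point $x^z$ in it for each tiering $z$, and an affine function $f_\nu$ for each $\nu$, such that $f_\nu(x^z)=F_\nu(z)$. Its size is the number of inequalities. Its gap is at most $\rho$ if $\min F_\nu\le\rho\min f_\nu$ for all $\nu$, the two minima being over tierings and over the polyhedron.

**Theorem 2** *Fix $k$ and a family $\mathcal W$ of windows.*

*(a) $\mathrm{Tier}(\mathcal W)$ has a deterministic polynomial-time $\alpha(\mathcal W)$-approximation that computes one minimum cut. It is exact if $H(\mathcal W)$ is bipartite. The ratio $3/2$ in general, and exactness in the bipartite case, are attainable in polynomial time even when $k$ is part of the input.*

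*If $\mathcal W$ is closed and $H(\mathcal W)$ is not bipartite, then the following hold for every $\epsilon>0$.*

*(b) $\mathrm{Tier}(\mathcal W)$ is NP-hard, even with at most three pages per query.*

*(c) A polynomial-time $(\alpha(\mathcal W)-\epsilon)$-approximation would give a polynomial-time $(2-\epsilon)$-approximation for weighted Vertex Cover on all graphs.*

*(d) $\mathrm{Tier}(\mathcal W)$ has no family of polynomial-size LP relaxations with gap at most $\alpha(\mathcal W)-\epsilon$.*

Part (d) needs no complexity assumption. By [12], part (c) makes every constant ratio below $\alpha(\mathcal W)$ NP-hard under the Unique Games Conjecture. A recent preprint [13] announces the factor-two hardness of Vertex Cover without that conjecture, which would remove it here too. Our proofs do not depend on [13].

### 2.4 Exact Cases and Values

**Corollary 3** *Problem (1) is solved exactly with one minimum cut if $k\le3$. The same holds for any $k$ if each score is either monotone or of the form $\varphi(|z-c|)$, with $\varphi$ nondecreasing and $c\in[k]$.*

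With four tiers, the only window that these scores cannot produce is $\{2,3\}$. It completes the cycle

$$\{1\},\ \{2\},\ \{3\},\ \{4\},\ \{2,3\},\tag{2}$$

so admitting it makes the problem NP-hard.

Write $\chi_k$ and $\alpha_k$ for the values of $\chi$ and $\alpha$ on the family of all windows, which is closed. Following [8], let $c_n$ be the largest constant such that every nonnegatively weighted acyclic digraph whose longest path has $n$ vertices has a directed cut carrying a fraction $c_n$ of its weight.

**Lemma 4** *We have $\alpha_k=2-2c_{k+1}$. Moreover $\alpha_2=\alpha_3=1$, $\alpha_4=\alpha_5=6/5$, and*

$$\tfrac32-O(k^{-1/2})\le\alpha_k\le\tfrac32-\Omega(k^{-2/3}).$$

## 3 A Flow Algorithm

### 3.1 Ranges of Tiers

We relax (1) by giving each page a range $\{a_d,\dots,b_d\}$ of tiers. A query pays the average of an optimistic and a pessimistic cost:

$$m_S=\max_{d\in S}\min_{a_d\le j\le b_d}g_S(j),\qquad M_S=\max_{d\in S}\max_{a_d\le j\le b_d}g_S(j),$$

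$$L(a,b)=\sum_S\frac{m_S+M_S}{2}.$$

Since $L(z,z)=F(z)$, the minimum $L^*$ is at most $\mathrm{OPT}$.

**Lemma 5** *A minimizer of $L$ can be found by one minimum cut in a network with $O(k(|D|+|\mathcal S|))$ nodes and $O(k(|D|+\sum_S|S|))$ arcs.*

### 3.2 Rounding

Let $J$ be an independent set of $H(\mathcal W)$. We would like each page to land in every window of $J$ that its range meets. This is impossible in general, since $J$ may contain disjoint windows. Instead, we count the left boundaries of windows of $J$ inside the range and move the page up by that many tiers.

**Algorithm 1**

1. Compute ranges $(a,b)$ that minimize $L$.
2. For each independent set $J$ in the support of an optimal fractional coloring of $H(\mathcal W)$, put $T=\{s:(s,t]\in J\text{ for some }t\}$ and
$$z_d=a_d+|T\cap\{a_d,\dots,b_d-1\}|.\tag{3}$$
3. Return the cheapest of these tierings.

By convexity, the resulting cost obeys the bound that it would obey if all windows of $J$ had been honored. Below, $|\cdot|$ applied to a set of levels $\tau$ denotes Lebesgue measure.

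**Lemma 6** *For any ranges and any independent set $J$, the tiering (3) satisfies, for every query $S$,*

$$\max_{d\in S}g_S(z_d)\le m_S+\big|\{\tau\in[m_S,M_S):W_S(\tau)\notin J\}\big|.$$

Averaging over $J$ gives Theorem 2(a).

## 4 Lower Bounds

### 4.1 Vertex Cover as Tiering

Suppose that two queries share a page and prefer abutting windows. One of them must be disappointed, but only by one tier. This turns a page into an edge that has to be covered. Write $\mathrm{vc}(G,w)$ for the least weight of a vertex cover of $G$.

**Lemma 7** *Let $\mathcal W$ be closed, let $\Gamma$ be a graph with vertex weights $w\ge0$, and let $\phi:\Gamma\to H(\mathcal W)$ be a homomorphism. Create a page for each edge. For each non-isolated vertex $v$, create a query $S_v$ consisting of its incident edges, with score $w_v\operatorname{dist}(z,\phi(v))$. Then:*

*(i) every tiering $z$ gives a vertex cover of weight at most $F(z)$;*

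*(ii) every vertex cover $U$ gives a tiering $z^U$, independent of $w$, with $\max_{d\in S_v}\operatorname{dist}(z^U_d,\phi(v))\le\mathbf 1[v\in U]$ for every query $S_v$.*

*In particular $\mathrm{OPT}=\mathrm{vc}(\Gamma,w)$.*

### 4.2 Arbitrary Graphs

An arbitrary graph $G=(V,E)$ need not map to $H=H(\mathcal W)$, but the product $G\times H$ does. In this product $(v,W)$ and $(v',W')$ are adjacent if $vv'$ and $WW'$ are both edges.

Assume that $H$ is not bipartite, so that $\chi=\chi_f(H)$. Fix a rational probability distribution $\omega$ on $\mathcal W$ that gives every independent set mass at most $1/\chi$. For weights $w\ge0$ on $V$, let $w\otimes\omega$ give $(v,W)$ the weight $w_v\omega_W$.

**Lemma 8** *We have $\mathrm{vc}(G\times H,w\otimes\omega)\le\mathrm{vc}(G,w)$. Conversely, a vertex cover of $G\times H$ of weight $K$ yields, in polynomial time, a vertex cover of $G$ of weight at most $K+w(V)/\chi$.*

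After the preprocessing of [2] one has $w(V)\le2\,\mathrm{vc}(G,w)$. A ratio $\rho$ for tiering therefore gives the ratio $\rho+2/\chi$ for Vertex Cover. This is below 2 precisely when $\rho<\alpha(\mathcal W)$.

## 5 Discussion

For closed families of windows, tiering with convex scores is a flow problem when the window graph is bipartite and is NP-hard otherwise. In the hard case a single cut is still optimal in the sense of Theorem 2(c) and (d). Appendix A shows that the ratio survives more general ways of combining the pages of a query, and that it depends on convexity.

Parts (c) and (d) use queries of unbounded size. We have not determined the best ratio for a fixed number of pages per query, nor the exact gap of the continuous relaxation for $k\ge4$.

## A Extensions

### A.1 Partial Results

One motivation for general scores in [1] is that a query may be served only in part. To model this, give each query a nondecreasing submodular function $h_S$ on the subsets of $S$, with $h_S(\emptyset)=0$, and let the query pay

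$$\int_0^\infty h_S\big(\{d\in S:g_S(z_d)>\tau\}\big)\,d\tau.\tag{4}$$

The choice $h_S(X)=\min(|X|,r)$ charges the $r$ worst pages, and $r=1$ recovers (1).

**Theorem 9** *For the costs (4), with each $h_S$ given by a value oracle, Theorem 2(a) holds with one submodular minimization in place of the minimum cut.*

The lower bounds carry over because (1) is a special case.

### A.2 Unimodal Scores

Call a nonnegative function on $[k]$ *unimodal* if its sublevel sets are intervals.

**Theorem 10** *For unimodal scores and fixed $k\ge3$, one minimum cut gives the ratio $2-2/k$. Statements (b), (c) and (d) of Theorem 2 hold for this problem with $2-2/k$ in place of $\alpha(\mathcal W)$.*

## B Proofs

**Lemma 1** *(the continuous relaxation)*

**Proof** Consider an integral tiering. If $z_1=1$, the first term is at least 2. If $z_1\ge3$, the second is. If $z_1=2$, the second term is 1, and a further unit comes from the first term when $z_2\ge3$ and from the third when $z_2\le2$. Finally, $F(2,2)=2$ and $F(\frac32,3)=\frac32$.

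For the upper bound let $k=3$, and regard scores as functions of $y=z-2\in[-1,1]$. Draw one $\theta$ uniformly from $[\frac14,1]$ and round every $y_d$ to $\hat y_d=\operatorname{sign}(y_d)\mathbf 1[|y_d|\ge\theta]$. The distribution function $\Phi(p)=(4p-1)_+/3$ satisfies $\Phi(p)\le p$ and $1-\Phi(p)\le\frac43(1-p)$ on $[0,1]$.

A nondecreasing score is a nonnegative combination of $1$, $y+1$ and $y_+$. By these two inequalities, each of the three grows in expectation by a factor of at most $4/3$. The rounding preserves order, so the page with the largest $y_d$ determines the query cost both before and after. Nonincreasing scores are symmetric.

Any other score is $g(0)+A(-y)_++By_+$ with $A,B>0$, and we may drop the constant $g(0)\ge0$. Let $p=\max_{d\in S}(-y_d)_+$ and $q=\max_{d\in S}(y_d)_+$. By symmetry assume $p\le q$. The fractional cost is $K=\max(Ap,Bq)$. If $p\le\frac14$, the expected cost is $B\Phi(q)\le K$. Otherwise, since $\max(A,B)\le K/p$ and $B\le K/q$, it is at most

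$$\frac Kp\Phi(p)+\frac Kq\big(\Phi(q)-\Phi(p)\big)=\frac K3\Big(8-\frac1p-\frac{4p}q\Big)\le\frac43K.$$

The last step uses $q\le1$ and $1/p+4p\ge4$. ∎

**Lemma 5** *(ranges by minimum cut)*

**Proof** For a window $W$ let $\mu_{SW}=|\{\tau:W_S(\tau)=W\}|$. For each $S$ at most $k-1$ of these numbers are nonzero, and we keep only those. For $W=(s,t]$ and arbitrary $a,b\in[k]^D$, define

$$P_{SW}=\{d\in S:a_d\le s\text{ or }b_d>t\},\qquad Q_{SW}=\{d\in S:b_d\le s\text{ or }a_d>t\}.$$

If $a\le b$, then $P_{SW}$ consists of the pages whose range is not contained in $W$, and $Q_{SW}$ of those whose range misses $W$. So when $W=W_S(\tau)$, we have $M_S>\tau$ iff $P_{SW}\ne\emptyset$, and $m_S>\tau$ iff $Q_{SW}\ne\emptyset$. Put $h_S(X)=\mathbf 1[X\ne\emptyset]$. Integration over $\tau$ gives

$$L(a,b)=\sum_Sh_S(S)\min g_S+\frac12\sum_{S,W}\mu_{SW}\big[h_S(P_{SW})+h_S(Q_{SW})\big].\tag{5}$$

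Use (5) to define $L$ for all $a,b$. Sorting every pair $(a_d,b_d)$ replaces $P_{SW}$ by $P_{SW}\cup Q_{SW}$, and $Q_{SW}$ by a subset of $P_{SW}\cap Q_{SW}$. Since $h_S$ is nondecreasing and submodular, $L$ does not increase. It therefore suffices to minimize (5) without the constraint $a\le b$ and then sort.

Encode $a,b$ by the bits $A_{dt}=\mathbf 1[a_d\le t]$ and $B_{dt}=\mathbf 1[b_d>t]$ for $0\le t\le k$. Valid codes are characterized by their fixed values at $t=0,k$ and by

$$A_{dt}\le A_{d,t+1},\qquad B_{d,t+1}\le B_{dt}.$$

For $W=(s,t]$ add bits $p_{SW}$ and $r_{SW}$, subject to

$$A_{ds}\le p_{SW},\quad B_{dt}\le p_{SW},\quad r_{SW}\le B_{ds},\quad r_{SW}\le A_{dt}\qquad(d\in S).$$

The least feasible $p_{SW}$ is $h_S(P_{SW})$, and the greatest feasible $r_{SW}$ is $1-h_S(Q_{SW})$. So we must minimize $\sum\mu_{SW}(p_{SW}+1-r_{SW})$.

This is a closure problem [14]. Create a node for each bit, identifying the constants 1 and 0 with the source and the sink. Each constraint $x\le x'$ becomes an arc $x\to x'$ of infinite capacity. Add arcs of capacity $\mu_{SW}$ from $p_{SW}$ to the sink and from the source to $r_{SW}$. Finite cuts correspond to feasible assignments, with the value 1 on the source side, and the capacity of a cut equals the objective. ∎

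**Lemma 6** *(rounding)*

**Proof** Fix $S$ and $d\in S$, and write $g,a,b,z$ for $g_S,a_d,b_d,z_d$. Note that $a\le z\le b$. Let $m_d$ and $M_d$ be the minimum and maximum of $g$ on $\{a,\dots,b\}$, and let the tier $j$ in this range attain the minimum. Put $Z=\{\tau\ge0:W_S(\tau)\notin J\}$. We claim that

$$g(z)\le m_d+|Z\cap[m_d,M_d)|.\tag{6}$$

*Case $z\ge j$.* Let $N=T\cap\{j,\dots,b-1\}$. By (3), $z-j\le|N|$. The increments $g(t+1)-g(t)$ for $j\le t<b$ are nonnegative and nondecreasing in $t$. Thus $g(z)-g(j)$ is the sum of the $z-j$ smallest of them, and

$$g(z)-m_d\le\sum_{t\in N}\big(g(t+1)-g(t)\big).$$

The intervals $[g(t),g(t+1))$ for $t\in N$ are disjoint and lie in $[m_d,M_d)$. For $\tau$ in such an interval, $W_S(\tau)$ contains $t$ but not $t+1$, so it has the form $(s,t]$. Since $t\in T$, the set $J$ contains a window $(t,u]$. Independence gives $(s,t]\notin J$. So these intervals lie in $Z$, which proves (6).

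*Case $z<j$.* Let $N=\{a,\dots,j-1\}\setminus T$. By (3), $j-z\le|N|$. The decrements $g(t)-g(t+1)$ for $a\le t<j$ are nonnegative and nonincreasing in $t$. Thus $g(z)-g(j)$ is the sum of the $j-z$ smallest of them, and

$$g(z)-m_d\le\sum_{t\in N}\big(g(t)-g(t+1)\big).$$

The intervals $[g(t+1),g(t))$ for $t\in N$ are disjoint and lie in $[m_d,M_d)$. For $\tau$ in such an interval, $W_S(\tau)$ has the form $(t,u]$. It is not in $J$ because $t\notin T$. Again (6) follows.

Since $m_d\le m_S$ and $M_d\le M_S$, the right side of (6) is at most $m_d+(m_S-m_d)+|Z\cap[m_S,M_S)|$. ∎

**Lemma 7** *(vertex cover as tiering)*

**Proof** (i) Take the vertices $v$ for which some page of $S_v$ lies outside $\phi(v)$. Each of them pays at least $w_v$. They cover every edge, because adjacent windows are disjoint.

(ii) Name the ends of an edge $u,v$ so that $\phi(u)=(s,t]$ and $\phi(v)=(t,t']$. Put its page in tier $t$ if $u\notin U$, and in tier $t+1$ otherwise. The page then lies in the window of one end and at distance 1 from the window of the other. The latter end belongs to $U$. ∎

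**Lemma 8** *(products)*

**Proof** If $U$ covers $G$, then $U\times\mathcal W$ covers $G\times H$ and has the same weight.

Conversely, let $I$ be the complement of a cover of weight $K$. It is independent and has weight $w(V)-K$. We split it as in [7]. Call $(v,W)\in I$ *solitary* if no neighbor $v'$ of $v$ has $(v',W)\in I$.

For each $W$, the set $I_W=\{v:(v,W)\text{ is solitary}\}$ is independent in $G$. For each $v$, the windows $W$ for which $(v,W)$ is in $I$ but not solitary are independent in $H$. Indeed, suppose that two of them, $W$ and $W'$, were adjacent. There is a neighbor $v'$ of $v$ with $(v',W)\in I$, and this vertex would be adjacent to $(v,W')\in I$. Hence

$$w(V)-K\le\sum_W\omega_W\,w(I_W)+\frac{w(V)}\chi .$$

The complement of the heaviest $I_W$ is the required cover. ∎

**Theorem 2** *(the ratio and its optimality)*

**Proof** (a) Draw $J$ so that it contains each window of $\mathcal W$ with probability at least $1/\chi$. For $\tau\in[m_S,M_S)$ the set $W_S(\tau)$ is neither empty nor $[k]$, so it belongs to $\mathcal W$. By Lemma 6, the expected cost of $S$ is at most

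$$m_S+\Big(1-\frac1\chi\Big)(M_S-m_S)\le\Big(1-\frac1\chi\Big)(M_S+m_S),\tag{7}$$

where we used $\chi\ge2$ and $m_S\ge0$. Summing over $S$, the best tiering in Algorithm 1 costs at most $\alpha(\mathcal W)L^*\le\alpha(\mathcal W)\,\mathrm{OPT}$. For fixed $k$ the coloring is a fixed finite object.

Now let $k$ be part of the input. In the bipartite case use the two color classes. In general, take pairwise independent fair bits $\beta_0,\dots,\beta_k$ from a sample space of size $O(k)$, and let $J=\{(s,t]\in\mathcal W:\beta_s=1,\ \beta_t=0\}$. This set is independent and contains each window with probability $1/4$. So (7) holds with 4 in place of $\chi$.

(b) Let $H(\mathcal W)$ contain a cycle of odd length $\ell$. Vertex Cover is NP-hard on graphs $G$ of maximum degree 3 [15]. Form $\Gamma$ by replacing each edge of $G$ with a path of $\ell$ edges. Inserting two vertices into an edge raises the vertex cover number by exactly one [16], so

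$$\mathrm{vc}(\Gamma)=\mathrm{vc}(G)+|E(G)|(\ell-1)/2.$$

Map all original vertices to one vertex of the cycle, and wind each path once around it. Lemma 7 applies, and each query has at most three pages.

(c) Given $G=(V,E)$ and $w\ge0$, consider the linear program

$$\min\, w\cdot y\quad\text{subject to}\quad y\ge0,\qquad y_u+y_v\ge1\ \ (uv\in E).\tag{8}$$

By [2], one can find in polynomial time an optimal solution with values in $\{0,\frac12,1\}$. Its level sets $V_0,V_{1/2},V_1$ satisfy

$$\mathrm{vc}(G,w)=w(V_1)+\mathrm{vc}(G,w'),\tag{9}$$

where $w'$ equals $w$ on $V_{1/2}$ and vanishes elsewhere. Put $w''=w-w'$.

By complementary slackness, an optimal dual solution uses only edges inside $V_{1/2}$ or between $V_0$ and $V_1$, and it saturates every vertex of $V_{1/2}\cup V_1$. Its two parts show that every feasible $y$ satisfies

$$w'\cdot y\ge w'(V)/2,\qquad w''\cdot y\ge w(V_1).\tag{10}$$

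Let $\rho=\alpha(\mathcal W)-\epsilon$, which we may assume is at least 1, and let $\sigma=\rho+2/\chi=2-\epsilon$. Apply Lemma 7 to $G\times H$, with weights $w'\otimes\omega$ and the projection to $H$, and run the $\rho$-approximation. By Lemmas 7 and 8 and by (10), we obtain a vertex cover $U$ of $G$ with

$$w'(U)\le\rho\,\mathrm{vc}(G,w')+w'(V)/\chi\le\sigma\,\mathrm{vc}(G,w').$$

All neighbors of $V_0$ lie in $V_1$, so $V_1\cup(U\cap V_{1/2})$ is a vertex cover. By (9) its weight is at most $\sigma\,\mathrm{vc}(G,w)$.

(d) LP relaxations of Vertex Cover on a graph $G$ are defined as in Section 2.3, with covers in place of tierings and vertex weights in place of query weights. By [11, Theorem 1.1], for infinitely many $n$ there is an $n$-vertex graph on which all such relaxations of size $n^{o(\log n/\log\log n)}$ have gap $2-o(1)$.

Keep $\rho$ and $\sigma$ from (c). Suppose that, for every $G$, the instance of Lemma 7 for $G\times H$ with unit weights has a polynomial-size relaxation with gap at most $\rho$. We build a relaxation for $G$ in the variables $(x,y,\xi)$. Here $x$ lies in the given polyhedron, $y$ is feasible for (8), and $\xi\in\mathbb R^V$ is nonnegative. Its size is polynomial.

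For a cover $U$, let $z$ be the tiering that Lemma 7(ii) assigns to $U\times\mathcal W$. Let $\delta_{vW}$ be the unweighted cost of query $(v,W)$ under $z$, or 0 if that vertex is isolated. Represent $U$ by

$$x=x^z,\qquad y=\mathbf 1_U,\qquad \xi_v=\mathbf 1[v\in U]-\sum_W\omega_W\delta_{vW}\ \ge0.$$

For weights $w$, take $w'$ and $w''$ as in (c) and use the affine objective

$$w''\cdot y+\frac\rho\sigma\big(f_{w'\otimes\omega}(x)+w'\cdot\xi\big)+\frac{2}{\chi\sigma}\,w'\cdot y.$$

At the point representing $U$, the term in parentheses equals $w'(U)$, so the objective equals $w(U)$. We therefore have an LP relaxation. By Lemma 7 and (10), its value at any feasible point is at least

$$w(V_1)+\frac1\sigma\Big(\mathrm{vc}(G\times H,w'\otimes\omega)+\frac{w'(V)}\chi\Big).$$

By Lemma 8 and (9), this is at least $\mathrm{vc}(G,w)/\sigma$. The gap is thus at most $2-\epsilon$ on every graph, contradicting [11]. ∎

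**Corollary 3** *(exact cases)*

**Proof** In both cases every window $(s,t]$ that occurs has $s=0$, or $t=k$, or $t-s$ odd. Give it the color $s\bmod2$ if $s>0$, and the color $(t+1)\bmod2$ if $t<k$. At least one rule applies, and the rules agree when both do. Abutting windows $(s,t]$ and $(t,u]$ receive the colors $t+1$ and $t$ modulo 2. So the window graph is bipartite, and Theorem 2(a) applies. ∎

**Lemma 4** *(values of $\alpha_k$)*

**Proof** Identify $(s,t]$ with the arc $s\to t$ of the transitive tournament on $\{0,\dots,k\}$. The remaining arc $0\to k$ would be an isolated vertex, so it does not affect $\chi_f$. A set of arcs is independent iff no tail is also a head, that is, iff it lies in a directed cut. By duality, $1/\chi_k$ is the fraction of the weight that a directed cut can guarantee over all nonnegative weightings of this tournament.

The tournament is itself an acyclic digraph whose longest path has $k+1$ vertices. Every other such digraph maps homomorphically to it: send a vertex to the length of the longest path ending there. Weights push forward and directed cuts pull back. Hence $1/\chi_k=c_{k+1}$. The asymptotic bounds now follow from

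$$\tfrac14+\Omega(n^{-2/3})\le c_n\le\tfrac14+O(n^{-1/2}),$$

which is proved in [8, Section 4].

For $k\le3$ the window graph is bipartite, as shown above. For $k\ge4$ the cycle (2) gives $\chi_k\ge5/2$. The sets

$$X_0,\dots,X_5=\{1,2,3,4,5\},\ \{1,2,3\},\ \{3,4,5\},\ \{1,4\},\ \{2,5\},\ \emptyset$$

satisfy $|X_s\setminus X_t|\ge2$ for all $s<t$. So the five independent sets $J_i=\{(s,t]:i\in X_s\setminus X_t\}$ cover each window at least twice, and $\chi_4\le\chi_5\le5/2$. ∎

**Theorem 9** *(partial results)*

**Proof** Define $L$ by (5) with the given functions $h_S$. Then $L(z,z)$ is the total cost (4) of $z$.

The valid codes $(A,B)$ are closed under bitwise OR and AND. Suppose that two codes give the sets $P,Q$ and $P',Q'$ for some pair $S,W$. Their OR gives $P\cup P'$ and a subset of $Q\cap Q'$. Their AND gives a subset of $P\cap P'$, and $Q\cup Q'$. Hence $L$ is submodular on an explicitly given ring family, and it can be minimized in polynomial time [17]. As in Lemma 5, sorting yields a minimizer with $a\le b$.

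Round by (3) and fix $S$. In the notation of (6), let $Y_\tau=\{d\in S:M_d>\tau\}$ for $\tau\in Z$, and $Y_\tau=\{d\in S:m_d>\tau\}$ otherwise. Then (6) reads

$$g_S(z_d)\le\int_0^\infty\mathbf 1[d\in Y_\tau]\,d\tau .$$

The cost (4) is the Lovász extension of $h_S$ at the vector $(g_S(z_d))_{d\in S}$. This extension is nondecreasing, convex and positively homogeneous [18]. So the cost is at most $\int_0^\infty h_S(Y_\tau)\,d\tau$.

Levels below $\min g_S$ contribute $h_S(S)\min g_S$, and levels at or above $\max g_S$ contribute nothing. At any other level put $W=W_S(\tau)$. Then $Y_\tau=Q_{SW}$ if $W\in J$, and $Y_\tau=P_{SW}\supseteq Q_{SW}$ otherwise. As in (7),

$$\mathbb E\,h_S(Y_\tau)\le(1-1/\chi)\big[h_S(P_{SW})+h_S(Q_{SW})\big].$$

Integrating and summing over $S$ bounds the expected cost by $\alpha(\mathcal W)L(a,b)$. When $k$ is part of the input, use the distributions from the proof of Theorem 2(a). ∎

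**Theorem 10** *(unimodal scores)*

**Proof** Lemma 5 uses only that sublevel sets are intervals, so it still applies. Draw $r\in[k]$ uniformly, and put each page in the tier of its range nearest to $r$. Every range of a page in $S$ meets the interval $W_S(m_S)$. If $r$ lies in this interval, which has probability at least $1/k$, then so do all pages of $S$, and the query costs at most $m_S$. It always costs at most $M_S$. Hence (7) holds with $k$ in place of $\chi$.

For the lower bounds, replace $H(\mathcal W)$ by the complete graph on $[k]$. It contains a triangle and has fractional chromatic number $k$. Lemma 7 holds with the unimodal function $\mathbf 1[z\ne\phi(v)]$ in place of the distance: in (ii), put the page of an edge $uv$ in tier $\phi(u)$ if $u\notin U$, and in tier $\phi(v)$ otherwise. Lemma 8 and the proofs of Theorem 2(b), (c) and (d) use no other property of $H$ or of the scores. ∎
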